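# An Alphabet Size Threshold for Side-channel Resistance in the Privacy Funnel with Independent Uniform Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side-channel Resistant Local Information Privacy (SRLIP) asks that a sanitised record protect a correlated secret, even from an attacker who knows some of the record's attributes. We study how much information such a record can retain. The record has $m$ independent uniform attributes with $k$ values each. The secret is one bit, whose dependence on the record is bounded by a constant that is sufficiently large relative to the fixed privacy level. We show that the optimal utility for the worst such secret is $m\ln(1+k/m)$, up to polylogarithmic factors multiplying $k$ and a polylogarithmic additive term. For $k=m^\gamma$, the fraction of the record's entropy that can be guaranteed therefore tends to $\max\{0,1-1/\gamma\}$. For binary attributes, some secrets allow only polylogarithmically many bits to be published, although $m-1$ bits can be published when there are no side channels. The upper bound holds for every protocol. The lower bound comes from an explicit protocol that hides each attribute among decoys. In the high privacy regime, we also give a secret for which every division of the privacy budget over the attributes retains a vanishing fraction for $\gamma\le2$.

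## I. Introduction

An organisation that publishes a record $X$ may thereby disclose a secret $S$ that is correlated with it. In the Privacy Funnel [3], it publishes a randomised version $Y$ instead, chosen to make $\mathrm I(X;Y)$ large and the leakage about $S$ small. Lopuhaä-Zwakenberg, Tong and Škorić [1] measure leakage by Local Information Privacy ($\varepsilon$-LIP): no output may change the probability of a value of $S$ by more than a factor $e^\varepsilon$. For a record with attributes $X=(X^1,\dots,X^m)$, they consider the stronger notion $\varepsilon$-SRLIP, which demands the same for an attacker who already knows any subset of the attributes.

Their SRLIP protocols sanitise each attribute separately with budget $\varepsilon/m$. In their experiments this gives much less utility than LIP, for which they name two causes:

1. SRLIP is a stronger requirement than LIP.
2. Dividing the budget need not give the best SRLIP protocol.

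They ask whether the method can be improved, for instance by dividing the budget differently. We quantify both causes for independent uniform attributes.

Call a secret *$\Lambda$-sensitive* if $\mathrm p_{s|x}\le e^\Lambda\mathrm p_{s|x'}$ for all $s,x,x'$. Publishing $X$ itself then satisfies $\Lambda$-SRLIP, and the task is to reduce the leakage from $\Lambda$ to $\varepsilon$.

**Problem 1.** Let $X$ be uniform on $\{1,\dots,k\}^m$, with $k\ge2$. Determine
$$U(m,k,\Lambda,\varepsilon)=\inf_{\mathrm p_{S|X}}\ \sup_{\mathcal Q}\ \mathrm I(X;Y),$$
where $S$ ranges over the binary $\Lambda$-sensitive secrets and $\mathcal Q$ over the $\varepsilon$-SRLIP protocols.

For LIP the corresponding quantity is at least $m\ln k-\ln2$, even at $\varepsilon=0$ (Lemma 1). Any further loss is therefore due to side channels.

### A. New contributions

Throughout, $\ell=\ln(2mk)$.

**Theorem 1** (Theorems 2–4 summarised). *Let $\varepsilon>0$, and write $U=U(m,k,\Lambda,\varepsilon)$.*

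1. *If $\Lambda\le1$ and $\rho=\varepsilon/\Lambda\le1/3000$, then for an absolute constant $C$,*
$$m\ln\Big(1+\frac{\rho^2k}{Cm\ln(2mk/\rho)}\Big)\le U\le m\ln\Big(1+\frac{C\rho^2k\ell^4}{m}\Big)+C\ell^2 .$$
2. *If $\Lambda\ge4\varepsilon+19$, the same bounds hold with $\rho$ replaced by $1$ and with $C$ depending on $\varepsilon$ and $\Lambda$.*
3. *Fix $\varepsilon,\Lambda$ as in 1) or 2), fix $\gamma>0$, and let $k=\lceil m^\gamma\rceil$. Then*
$$\lim_{m\to\infty}\frac{U}{\mathrm H(X)}=\max\Big\{0,\,1-\frac1\gamma\Big\}.$$

Part 3 follows directly from parts 1 and 2. It places a threshold where the number of values per attribute equals the number of attributes. Below the threshold, the worst-case utility is $k$ up to polylogarithmic factors, so adding attributes hardly helps. Above it, for polynomially large $k$, each attribute loses about $\ln m$ nats.

The upper bounds come from explicit secrets (Section IV). They apply to all protocols, including those that process the attributes jointly. The idea is that an informative output must bias many attributes slightly. The attacker can look up all attributes except a set whose biases point in the same direction, and our secrets make these biases add up. The main difficulty is that the attributes may be arbitrarily dependent once $Y$ is known; Section III deals with this.

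The lower bounds come from a protocol that we call *Decoy Reporting* (Section V). In the regime of part 1, we also show that the method of [1] has utility $O(\rho\sqrt k+\ell^2)$ on our secret, however the budget is divided. For $1<\gamma\le2$ it thus retains a vanishing fraction of $\mathrm H(X)$, while the optimal fraction for that secret is $1-1/\gamma$.

### B. Related work

SRLIP was introduced in [2] and its extended version [1]. These are the closest works. They construct protocols and evaluate them numerically, and we know of no earlier determination of the worst-case SRLIP utility as a function of $m$ and $k$.

SRLIP protects a secret under a family of priors, as do Pufferfish privacy [5] and robust local differential privacy [6]. Bai et al. [7] show that composable Pufferfish mechanisms need constraints resembling differential privacy. Liao et al. [8] study how side information affects maximal $\alpha$-leakage. Optimal protocols under perfect privacy are found in [4], and in [9] for the case where each attribute is itself a secret. The Privacy Funnel is NP-hard to optimise [10]; our upper bounds hold regardless of computing power.

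Several of our tools have precedents. Bounding the distance from uniformity through the biases of conditioned coordinates is a method from distribution testing [11]–[13], and Lemma 4 is a relative entropy bound of that kind. The additional step here is to control all those biases by a single bounded function. For this we use random splitting, a standard decoupling device [14]. Hiding a value among dummies is an old idea in privacy [15], and Cheng et al. [16] use empirical distributions of samples as posteriors in signalling problems. Our analysis of the decoys uses Hoeffding's method for U-statistics [17, Section 5].

## II. Mathematical Setting

All alphabets are finite, and information is measured in nats. We only condition on events of positive probability. A protocol $\mathcal Q$ is a random function of $X$ with output $Y$, so $S-X-Y$ is a Markov chain. We write $c$ for the number of values of $S$. The coordinates of $x$ inside and outside a set $J$ are denoted $x^J$ and $x^{\setminus J}$. By Bayes' rule, the definition in [1] can be written as follows.

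**Definition 1** ($\varepsilon$-SRLIP). A protocol satisfies $\varepsilon$-SRLIP if for all $y$, $s$, $J\subseteq\{1,\dots,m\}$ and $x^J$,
$$e^{-\varepsilon}\,\mathrm p_{s|x^J}\le\mathbb P(S=s\mid Y=y,X^J=x^J)\le e^{\varepsilon}\,\mathrm p_{s|x^J}.\tag{1}$$
It satisfies $\varepsilon$-LIP if (1) holds for $J=\varnothing$.

**Lemma 1** (See [4]). *For every $\mathrm p_{S,X}$ there is a $0$-LIP protocol with $\mathrm H(X|Y)\le\ln c$.*

*Proof.* Write $\mathrm p_X$ as a convex combination of vertices of $\{v\ge0:\mathrm p_{S|X}v=\mathrm p_S\}$, and take these vertices as the posteriors. Each has at most $c$ nonzero entries. ∎

**Remark 1.** Some protocols, such as Conditional Reporting [1], also take $S$ as input. If such a protocol satisfies (1), then $J=\{1,\dots,m\}$ shows that $\mathbb P(y|x,s)$ is within a factor $e^\varepsilon$ of $\mathbb P(y|x)$. The protocol $\mathbb P(y|x)$ therefore satisfies $2\varepsilon$-SRLIP, and it has the same utility. Our upper bounds, applied with $2\varepsilon$, thus cover these protocols as well.

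**Remark 2.** Large alphabets do not help for entirely unrestricted secrets. If $X$ is uniform and $S=\sum_jX^j\bmod k$, then (1) gives $\mathbb P(x^j|y,x^{\setminus\{j\}})\le e^\varepsilon/k$. Hence $\mathrm I(X;Y)\le m\varepsilon$ for every $k$.

## III. Bounding the Entropy of a Posterior

In this section $\mu$ and $\nu$ are arbitrary distributions of a vector $v\in\{1,\dots,k\}^N$. We give conditions under which such a distribution has nearly maximal entropy.

Let $\kappa=\lceil\log_2k\rceil$, and identify $\{1,\dots,k\}$ with a subset of $\{0,1\}^\kappa$. For $u\in\{0,1\}^\kappa$, let $\varphi_u(a)=(-1)^{\langle u,a\rangle}$, and let $\bar\varphi_u$ be its average over the $k$ letters. Define
$$M_n^u(\mu)=\max_{|A|\le n}\ \max_{v^{\setminus A}}\ \Big|\,\mathbb E_\mu\Big[\sum_{j\in A}\big(\varphi_u(v^j)-\bar\varphi_u\big)\ \Big|\ v^{\setminus A}\Big]\Big| .$$
This is the largest total bias of at most $n$ coordinates, as seen by someone who knows all the others.

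The sums in this definition have a range that grows with $n$, whereas a secret can only test bounded functions. The first lemma shows that it suffices to test
$$T_{u,\theta}(v)=\exp\Big(\mathrm i\theta\sum_{j=1}^N\varphi_u(v^j)\Big).$$

**Lemma 2.** *Let $n\ge1$, $\theta>0$, $n\theta^2\le1/64$ and $\delta\le1/50$. Suppose that for all $|A|\le n$ and all $v^{\setminus A}$,*
$$\big|\mathbb E_\mu[T_{u,\theta}\mid v^{\setminus A}]-\mathbb E_{\rm unif}[T_{u,\theta}\mid v^{\setminus A}]\big|\le\delta .$$
*Then $M_n^u(\mu)\le5\delta/\theta$.*

For $\mu,\nu$ with the same support, let $d(\mu,\nu)=\max\ln(\nu/\mu)-\min\ln(\nu/\mu)$. This distance satisfies the triangle inequality, and it does not grow when both distributions are conditioned on the same event. Writing $d=d(\mu,\nu)$, we have
$$\nu\le e^d\mu,\qquad \mathrm{KL}(\nu\|\mu)\le\frac{d^2}8,\qquad|\mathbb E_\nu g-\mathbb E_\mu g|\le\frac d2\quad\text{for }-1\le g\le1.\tag{2}$$
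The second bound is Hoeffding's lemma applied to $\ln(\mu/\nu)$ under $\nu$ (cf. [18]). The third follows from it by Pinsker's inequality.

The next lemma transfers a bias bound from one distribution to another, at a cost that is only linear in $d$.

**Lemma 3.** *If $\mu$ and $\nu$ have the same support, then $M_n^u(\nu)\le2M_n^u(\mu)+2d(\mu,\nu)\sqrt n$.*

Lemmas 2 and 3 are proved in Appendix A. It remains to pass from biases to entropy. Let $h_N=\sum_{n=1}^N1/n$.

**Lemma 4.** *If $M_n^u(\mu)\le\beta\sqrt n$ for all $u$ and all $n\le N$, then*
$$\mathrm{KL}(\mu\|\mathrm{unif})\le N\ln\Big(1+\frac{4k\beta^2h_N^2}{N}\Big).$$

*Proof.* Fix a set $A$ of $n$ coordinates and a value $v^{\setminus A}$. For $j\in A$, let $\nu_j$ be the law of $v^j$ given $v^{\setminus A}$, and put $b_{j,u}=\mathbb E_{\nu_j}\varphi_u-\bar\varphi_u$. By the tower rule, $|\sum_{j\in B}b_{j,u}|\le\beta\sqrt{|B|}$ for every $B\subseteq A$.

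For fixed $u$, the $l$-th largest positive $b_{j,u}$ is therefore at most $\beta/\sqrt l$. The same holds for the absolute values of the negative ones, so $\sum_jb_{j,u}^2\le2\beta^2h_N$. Parseval's identity on $\{0,1\}^\kappa$ gives
$$\chi^2(\nu_j\|\mathrm{unif})=k\sum_{a=1}^k\Big(\nu_j(a)-\frac1k\Big)^2=\frac k{2^\kappa}\sum_ub_{j,u}^2\le\sum_ub_{j,u}^2.\tag{3}$$
There are at most $2k$ values of $u$. Using $\mathrm{KL}\le\ln(1+\chi^2)$ and concavity, we get
$$\frac1n\sum_{j\in A}\mathrm{KL}(\nu_j\|\mathrm{unif})\le\ln\Big(1+\frac{4k\beta^2h_N}{n}\Big).$$

Now expand $\mathrm{KL}(\mu\|\mathrm{unif})$ by the chain rule, revealing the coordinates in a uniformly random order. The last display bounds the step at which $n$ coordinates remain. Summing over $n$ and using concavity once more proves the lemma. ∎

## IV. Bounding the Utility under $\varepsilon$-SRLIP

Let $X$ be uniform on $\{1,\dots,k\}^m$. To apply Section III we need a test for every $u$ and every scale $n=4^r$, but the secret is only one bit. We therefore let a few attributes select the test. The protocol can see which test is selected, so we must also prevent it from adapting to the selection.

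### A. Control attributes

Let $L<m$ and $N=m-L$. For $j\le L$, let $Z^j$ be the indicator of $X^j>k/2$. Each value of this *control bit* has probability in $[\frac13,\frac23]$. Let $V=(X^{L+1},\dots,X^m)$. We write $|z|$ for the number of ones in $z$, and we call $z,z'$ *neighbours* if they differ in one bit.

Our secrets depend on $X$ only through $(Z,V)$. Let $E$ be an event that fixes some coordinates of $(Z,V)$. It is a disjoint union of events $\{X^J=x^J\}$, each with $\mathrm p_{s|x^J}=\mathbb P(s|E)$. Averaging (1) therefore gives
$$e^{-\varepsilon}\,\mathbb P(s|E)\le\mathbb P(s|y,E)\le e^\varepsilon\,\mathbb P(s|E).\tag{4}$$

For a fixed output $y$, write $q(z,v)=\mathbb P(Y=y|Z=z,V=v)$. Let $\mu_z$ be the law of $V$ given $Y=y$ and $Z=z$. It is proportional to $q(z,\cdot)$.

**Proposition 1.** *Suppose that for every output $y$:*

1. *$q(z,v)\le e^\tau q(z',v)$ for all $v$ and all neighbours $z,z'$;*
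2. *for every $u$ and every integer $0\le r\le\lceil\log_4m\rceil$, there is a $z$ with $M^u_{4^r}(\mu_z)\le\beta2^r$.*

*Then*
$$\mathrm I(X;Y)\le L\ln k+m\ln\Big(1+\frac{64k(\beta+2\tau L)^2\ell^2}{m}\Big).$$

*Proof.* Fix $y$. By the first condition, all $\mu_z$ are defined, they have the same support, and $d(\mu_z,\mu_{z'})\le2\tau L$ for all $z,z'$. Given $n\le N$, take the least $r\ge0$ with $4^r\ge n$, so that $2^r\le2\sqrt n$. By Lemma 3, for all $z$ and $u$,
$$M_n^u(\mu_z)\le M^u_{4^r}(\mu_z)\le(2\beta+4\tau L)2^r\le4(\beta+2\tau L)\sqrt n .$$
Hence Lemma 4 applies to every $\mu_z$. Furthermore,
$$\mathrm H(X|Y=y)\ge\mathrm H(V|Z,Y=y)\ge N\ln k-\max_z\mathrm{KL}(\mu_z\|\mathrm{unif}).$$
The result follows because $h_N\le\ell$, and because $N\ln(1+a/N)$ is nondecreasing in $N$ for $a\ge0$. ∎

In both constructions below, $\kappa$ control bits encode $u$. A further group encodes an integer $r\ge0$ in binary, with just enough bits to reach $\lceil\log_4m\rceil$. If a construction needs $L\ge m$ control bits in total, we take $S$ independent of $X$ instead. The claimed bound then follows from $\mathrm I(X;Y)\le m\ln k\le L\ln k$.

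### B. The high privacy regime

**Theorem 2.** *Let $0<\Lambda\le1$. There is a binary $\Lambda$-sensitive secret such that, whenever $\rho=\varepsilon/\Lambda\le1/3000$, every $\varepsilon$-SRLIP protocol satisfies*
$$\mathrm I(X;Y)\le m\ln\Big(1+\frac{C\rho^2k\ell^4}{m}\Big)+C\ell^2,$$
*where $C$ is an absolute constant.*

*Proof.* Use one more control bit $b$, so that $z=(u,r,b)$ and $L=O(\ell)$. Put $\theta_r=2^{-r}/8$. Let $g_z$ be the real part of $T_{u,\theta_r}$ if $b=0$, and its imaginary part if $b=1$. Define
$$f(z,v)=2(-1)^{|z|}+g_z(v),\qquad\mathbb P(S=1|z,v)=\frac12+\frac\Lambda{14}f(z,v).$$
This secret is $\Lambda$-sensitive, since $|f|\le3$ and $3\Lambda/7\le\tanh(\Lambda/2)$ for $\Lambda\le1$.

Apply (4) to the value of $S$ that is less likely given $E$. Its probability changes by at most $(e^\varepsilon-1)/2\le\varepsilon$, so
$$\big|\mathbb E[f|y,E]-\mathbb E[f|E]\big|\le14\rho.\tag{5}$$

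First let $E$ fix everything except one control bit, so that it consists of two points $(z,v)$ and $(z',v)$. The values of $f$ at these points differ by at least $2$. By (5), the posterior probability of each point is within $7\rho$ of its prior probability, which is at least $1/3$. Therefore
$$q(z,v)\le\frac{1+21\rho}{1-21\rho}\,q(z',v)\le e^{43\rho}q(z',v).$$
This also holds when $\mathbb P(y,E)=0$, as both sides then vanish. The first condition of Proposition 1 thus holds with $\tau=43\rho$.

Next let $z=(u,r,0)$ and $z'=(u,r,1)$, and fix $A$ and $v^{\setminus A}$. We compare conditional expectations of $T_{u,\theta_r}$ with those under the uniform law. By (5), the real part deviates by at most $14\rho$ under $\mu_z$, and the imaginary part by at most $14\rho$ under $\mu_{z'}$. Since $d(\mu_z,\mu_{z'})\le86\rho$, (2) shows that the imaginary part deviates by at most $57\rho$ under $\mu_z$.

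Lemma 2 therefore applies to $\mu_z$ with $n=4^r$ and $\delta=60\rho\le1/50$. It gives the second condition of Proposition 1 with $\beta=2400\rho$, and the theorem follows. ∎

### C. Arbitrary privacy levels

For large $\varepsilon$, an additive estimate like (5) says nothing. We instead make one value of the secret rare, and use the multiplicative form of (4).

**Theorem 3.** *For every $\varepsilon>0$ there is a binary $(4\varepsilon+19)$-sensitive secret for which every $\varepsilon$-SRLIP protocol satisfies*
$$\mathrm I(X;Y)\le m\ln\Big(1+\frac{C_\varepsilon k\ell^4}{m}\Big)+C_\varepsilon\ell^2,$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Put $\omega=e^{-3\varepsilon/2}/1500$, $K=\lceil4/\omega\rceil$ and $\theta_r=\omega2^{-r}$. Use $K$ further control bits, so that $z=(u,r,b_1,\dots,b_K)$ and $L=O(\ell)+K$. Define
$$\xi_z=\exp\Big(\frac{2\pi\mathrm i}K\sum_{l=1}^Kl\,b_l\Big),\qquad g_z(v)=|T_{u,\theta_r}(v)-\xi_z|^2,$$
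$$\mathbb P\big(S=|z|\bmod2\ \big|\ z,v\big)=\frac{\omega^2+g_z(v)}{40e^\varepsilon}.$$
This probability lies between $\omega^2e^{-\varepsilon}/40\ge e^{-4\varepsilon-19}$ and $e^{-\varepsilon}/8$, which gives the sensitivity bound.

Let $E=\{(z,v),(z',v)\}$ for neighbours $z,z'$, and let $s=|z|\bmod2$. Then $\mathbb P(s|E)\ge\frac13\cdot\frac78\ge\frac14$. By (4),
$$\tfrac14e^{-\varepsilon}\le\mathbb P(s|y,E)\le\tfrac18e^{-\varepsilon}+\mathbb P(Z=z'|y,E).$$
The prior probabilities of the two points differ by at most a factor $2$, so $q(z,v)\le16e^\varepsilon q(z',v)$. This is the first condition of Proposition 1, with $\tau=\varepsilon+\ln16$.

Now let $z=(u,r,0,\dots,0)$ and $T=T_{u,\theta_r}$. Fix $|A|\le4^r$ and $v^{\setminus A}$; all expectations below are conditional on $v^{\setminus A}$. The mean $\bar T=\mathbb E_{\rm unif}T$ satisfies
$$1\ge|\bar T|^2\ge(\cos^2\theta_r)^{|A|}\ge1-\omega^2 .$$
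Hence some $K$-th root of unity lies within $\omega^2+\pi/K\le\omega$ of $\bar T$. This root equals $\xi_{z'}$ for a neighbour $z'$ of $z$, obtained by flipping one $b_l$. For that neighbour,
$$\mathbb E_{\rm unif}\,g_{z'}=1-|\bar T|^2+|\bar T-\xi_{z'}|^2\le2\omega^2 .$$

By (4), $\mathbb E_{\mu_{z'}}g_{z'}\le3e^\varepsilon\omega^2$. Since $d(\mu_z,\mu_{z'})\le2\tau$, (2) gives $\mathbb E_{\mu_z}g_{z'}\le768e^{3\varepsilon}\omega^2$. By Cauchy–Schwarz,
$$|\mathbb E_{\mu_z}T-\bar T|\le\sqrt{768}\,e^{3\varepsilon/2}\omega+\omega\le\frac1{50}.$$
Although $z'$ depends on $A$ and $v^{\setminus A}$, the word $z$ does not. Lemma 2 therefore applies to $\mu_z$, and gives the second condition of Proposition 1 with $\beta=1/(10\omega)$. ∎

## V. Explicit Protocols

We first measure how far budget splitting is from these upper bounds, and then give a protocol that approaches them.

### A. Budget splitting

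The method of [1, Theorem 4] applies a protocol $\mathcal Q^j$ to each $X^j$ independently. It requires $\mathcal Q^j$ to satisfy $\varepsilon^j$-LIP with respect to $\mathrm p_{S,X|x^J}$ for all $J\not\ni j$ and all $x^J$. If $\sum_j\varepsilon^j\le\varepsilon$, we call the result a *split protocol* with budget $\varepsilon$.

**Proposition 2.** *Let $X$, $S$ and $\rho=\varepsilon/\Lambda$ be as in Theorem 2. Every split protocol with budget $\varepsilon$ has $\mathrm I(X;Y)\le230\rho\sqrt k+O(\ell^2)$.*

*Proof.* We may assume $L<m$. By independence, $\mathrm I(X;Y)=\sum_j\mathrm I(X^j;Y^j)$. The control attributes contribute at most $L\ln k=O(\ell^2)$.

Let $j>L$, let $\nu$ be the law of $X^j$ given an output $y^j$, and put $b_u=\mathbb E_\nu\varphi_u-\bar\varphi_u$. Conditioning on the other attributes does not change $\nu$. Fix them first with $z=(u,0,0)$ and then with $z=(u,0,1)$, keeping the other coordinates of $V$ the same. As in (5), the real and imaginary parts of $\mathbb E_\nu T_{u,1/8}-\mathbb E_{\rm unif}T_{u,1/8}$ are at most $14\varepsilon^j/\Lambda$ in absolute value.

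This difference has modulus $|b_u|\sin\frac18$, so $|b_u|\le160\varepsilon^j/\Lambda$. By (3) and the inequality $\ln(1+a^2)\le a$ for $a\ge0$,
$$\mathrm{KL}(\nu\|\mathrm{unif})\le160\sqrt{2k}\,\varepsilon^j/\Lambda .$$
Average over $y^j$ and sum over $j$. ∎

**Remark 3.** For independent attributes, split protocols do satisfy $\varepsilon$-SRLIP, as one sees by replacing priors with posteriors one attribute at a time. For dependent attributes, [1, Theorem 4] needs a further hypothesis. Let $X^1=X^2$ be the same pair of independent fair bits, and let $S$ be their sum modulo $2$. Let $\mathcal Q^1$ output the first bit and $\mathcal Q^2$ the second. This is a split protocol with budget $0$ that reveals $S$.

### B. Decoy Reporting

In this subsection the attributes are independent but need not be uniform. The protocol replaces each attribute by a list of length $t$ that contains it.

For a tuple of lists $w=(w^1,\dots,w^m)$, let $\hat{\mathrm p}^j_w$ be the empirical distribution of $w^j$, and put
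$$F_w(s,x^J)=\sum_{x^{\setminus J}}\mathrm p_{s|x}\prod_{j\notin J}\hat{\mathrm p}^j_w(x^j).$$
We call $w$ *safe* if
$$|F_w(s,x^J)-\mathrm p_{s|x^J}|\le(1-e^{-\varepsilon})\,\mathrm p_{s|x^J}\tag{6}$$
for all $s$, all $J$, and all $x^J$ whose entries occur in the corresponding lists.

> **Algorithm 1: Decoy Reporting**
>
> **Input:** parameters $t,\eta,\varepsilon$; distribution $\mathrm p_{S,X}$; record $x$.
>
> 1. Independently for each $j$, put $x^j$ at a uniformly random position of a list $W^j$ of length $t$. Fill the other positions with independent samples from $\mathrm p_{X^j}$.
> 2. If $W$ is not safe, output $\bot$.
> 3. Otherwise, output $W$ with probability $1-\eta$ and $\bot$ with probability $\eta$.

The extra erasures in step 3 keep the output $\bot$ from revealing much about $x$.

**Theorem 4.** *Let the attributes be independent, and let $S$ be a $\Lambda$-sensitive secret with $c$ values. Let $0<\varepsilon\le\Lambda$ and $\sigma=(1-e^{-\varepsilon})/(e^\Lambda-1)$. Suppose that $\eta\in(0,1)$ and $t$ satisfy*
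$$2c(t+1)^me^{-t\sigma^2/2}\le\eta\sigma.\tag{7}$$

1. *Decoy Reporting satisfies $\varepsilon$-SRLIP.*
2. *It has $\mathrm H(X|Y)\le m\ln t+2\eta\,\mathrm H(X)$.*
3. *If $X$ is uniform on $\{1,\dots,k\}^m$, then $\mathrm I(X;Y)\ge m\ln\big(1+\frac{k-1}{4t}\big)-2\eta m\ln k$.*

The proof is in Appendix A. To deduce the lower bounds of Theorem 1, let $c=2$ and take
$$t=\big\lceil C\sigma^{-2}m\ln(2mk/\sigma)\big\rceil,\qquad\eta=\frac1{20t\ln k}.$$
Then (7) holds for a large enough absolute constant $C$. With $a=(k-1)/(8t)$ we have $\ln\frac{1+2a}{1+a}\ge\frac a{1+2a}\ge\frac1{10t}$. Part 3 therefore gives
$$\mathrm I(X;Y)\ge m\ln\Big(1+\frac{k-1}{8t}\Big).$$
If $\Lambda\le1$, then $\sigma\ge\rho/e$. In general, $\sigma$ depends only on $\varepsilon$ and $\Lambda$. Together with Theorems 2 and 3, this proves Theorem 1.

## VI. Conclusions and Future Work

Under the assumptions of Theorem 1, both causes of utility loss named in [1] can be large. For $k\le m$, the SRLIP requirement itself can force every protocol to discard almost the whole record. For $k=m^\gamma$ with $\gamma>1$, Decoy Reporting retains the best fraction that can be guaranteed. In the high privacy regime, no division of the budget guarantees a positive fraction for $\gamma\le2$.

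Several questions remain. First, our bounds differ by logarithmic factors, and the additive term dominates the upper bound when $\rho^2k$ is very small. The constants are large, so the bounds say nothing about small instances such as those tested in [1]. We also leave open what happens when $\varepsilon$ is close to $\Lambda$.

Second, the upper bounds concern specially constructed secrets. It would be useful to know which natural classes of secrets allow more utility.

Third, checking (6) directly takes time exponential in $m$. Publishing $W$ without the check is efficient and needs only the bounds $\Lambda$ and $c$ on the secret. By the proof of Theorem 4, it violates (1) with probability at most $\eta\sigma$. We do not know whether an efficient protocol can achieve the same utility with exact SRLIP.

## Appendix A. Proofs

For the first two proofs, write
$$\zeta_j=\varphi_u(v^j)-\bar\varphi_u,\qquad\zeta_A=\sum_{j\in A}\zeta_j,\qquad\Pi_A(\lambda)=\prod_{j\in A}(1+\lambda\zeta_j),\qquad M=M^u_n(\mu).$$
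Let $0\le p\le\frac12$. Independently put each element of $A$ in a set $D$ with probability $\frac12$, in a disjoint set $B$ with probability $p$, and in neither otherwise. Expanding the products shows that for every $\lambda\in\mathbb C$,
$$\Pi_A(p\lambda)=\mathbb E_B\,\Pi_B(\lambda),\qquad\Pi_A'(p\lambda)=2\,\mathbb E_{D,B}\big[\zeta_D\,\Pi_B(\lambda)\big].\tag{8}$$
Suppose that $|A|\le n$, that $D\subseteq A$, and that $g$ does not depend on $v^D$. Conditioning first on $v^{\setminus D}$ gives
$$\big|\mathbb E_\mu[\zeta_D\,g\mid v^{\setminus A}]\big|\le M\,\mathbb E_\mu\big[\,|g|\ \big|\ v^{\setminus A}\big].\tag{9}$$

*Proof of Lemma 2.* Let $\psi=\cos\theta+\mathrm i\bar\varphi_u\sin\theta$, which is the uniform mean of $e^{\mathrm i\theta\varphi_u}$, and let $\lambda=\mathrm i\sin\theta/\psi$. Since $\varphi_u=\pm1$, we have $e^{\mathrm i\theta\varphi_u(v^j)}/\psi=1+\lambda\zeta_j$. Hence, for $|B|\le n$,
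$$\Pi_B(\lambda)=\frac{T_{u,\theta}}{\mathbb E_{\rm unif}[T_{u,\theta}\mid v^{\setminus B}]},\qquad|\Pi_B(\lambda)|^2=|\psi|^{-2|B|}\le\frac1{1-n\theta^2}\le\frac{64}{63}.$$

Choose $A$ and $v^{\setminus A}$ attaining $M$, and let $\mathbb E$ denote expectation under $\mu$ given $v^{\setminus A}$. For $B\subseteq A$, the hypothesis and the tower rule give $|\mathbb E\,\Pi_B(\lambda)-1|\le1.01\delta$. Consequently
$$\mathbb E|\Pi_B(\lambda)-1|^2=|\psi|^{-2|B|}-1-2\operatorname{Re}\big(\mathbb E\,\Pi_B(\lambda)-1\big)\le\frac1{63}+2.02\delta\le\frac1{16}.\tag{10}$$

Put $G(p)=\mathbb E\,\Pi_A(p\lambda)$. Then $G(0)=1$ and $|G'(0)|=|\lambda|M$. The first identity in (8) gives $|G(\frac12)-1|\le1.01\delta$. For $0\le p\le\frac12$, the second identity, together with (9) and (10), gives
$$|G'(p)-G'(0)|=2|\lambda|\,\Big|\mathbb E_{D,B}\,\mathbb E\big[\zeta_D(\Pi_B(\lambda)-1)\big]\Big|\le\tfrac12|\lambda|M .$$
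Integrating over $[0,\frac12]$ shows that $|G(\frac12)-1|\ge\frac14|\lambda|M$. Since $|\lambda|\ge\sin\theta$ and $\theta\le\frac18$, we conclude that $M\le4.04\delta/\sin\theta\le5\delta/\theta$. ∎

*Proof of Lemma 3.* Write $d=d(\mu,\nu)$. The case $d=0$ is trivial. If $d>\sqrt n$, the claim follows from $|\zeta_j|\le2$. So assume $0<d\le\sqrt n$. Fix $|A|\le n$, and condition both distributions on a value $v^{\setminus A}$.

For real $|\lambda|\le\frac14$, put $G(\lambda)=\mathbb E_\mu\Pi_A(\lambda)>0$. All products $\Pi_B(2\lambda)$ are nonnegative. Using (8) with $p=\frac12$, and then (9), we find
$$|G'(\lambda)|\le2M\,\mathbb E_B\,\mathbb E_\mu\Pi_B(2\lambda)=2M\,G(\lambda).$$
Thus $G(\lambda)\le e^{2M|\lambda|}$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, it follows that
$$\ln\mathbb E_\mu e^{\lambda\zeta_A}\le2M|\lambda|+4n\lambda^2 .$$
The variational inequality for relative entropy and (2) now give
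$$\lambda\,\mathbb E_\nu\zeta_A\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^{\lambda\zeta_A}\le\frac{d^2}8+2M|\lambda|+4n\lambda^2 .$$
Taking $\lambda=\pm d/(4\sqrt n)$ yields $|\mathbb E_\nu\zeta_A|\le2M+\frac32d\sqrt n$. ∎

*Proof of Theorem 4.* Step 1 of the algorithm gives
$$\mathbb P(X=x,W=w)=\prod_{j=1}^m\Big(\hat{\mathrm p}^j_w(x^j)\prod_{l=1}^t\mathrm p_{X^j}(w^j_l)\Big).$$
So the posterior of $X$ given $W=w$ is $\prod_j\hat{\mathrm p}_w^j$, and $\mathbb P(s|w,x^J)=F_w(s,x^J)$. By (6), every output other than $\bot$ satisfies (1).

To treat $\bot$, we first bound the probability that $W$ is unsafe. Let $R_s=\max_x\mathrm p_{s|x}-\min_x\mathrm p_{s|x}$. Sensitivity gives $R_s\le(e^\Lambda-1)\min_x\mathrm p_{s|x}$, so
$$\sigma R_s\le(1-e^{-\varepsilon})\,\mathrm p_{s|x^J}\quad\text{for all }J,x^J.\tag{11}$$
Since $\sigma\le1$, condition (7) forces $t\ge2$ and $t\sigma^2/2\ge m$. In particular, $m/t\le\sigma/2$.

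Condition on $X=x$ and on the positions of the true entries. Fix $s$, a set $J$, and one position in each list indexed by $J$. There are $c(t+1)^m$ such choices. Condition also on the lists indexed by $J$, and let $\tilde x^J$ be the entries at the chosen positions. Write $F=F_W(s,\tilde x^J)$ and $\bar F=\mathrm p_{s|\tilde x^J}$. If $J$ contains all attributes or $R_s=0$, then $F=\bar F$.

Otherwise, for a tuple $\pi=(\pi^j)_{j\notin J}$ of permutations of $\{1,\dots,t\}$, put
$$F_\pi=\frac1t\sum_{l=1}^t\mathrm p_{s\,|\,\tilde x^J,\,(W^j_{\pi^j(l)})_{j\notin J}} .$$
Then $F$ is the average of the $F_\pi$. For fixed $\pi$, the $t$ summands are independent and lie in an interval of length $R_s$. At most $m$ of them involve a true entry, and the others have mean $\bar F$. By Hoeffding's lemma, for real $\lambda$,
$$\mathbb E\,e^{\lambda(F_\pi-\bar F)}\le\exp\Big(\frac{|\lambda|R_sm}{t}+\frac{\lambda^2R_s^2}{8t}\Big).$$
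By convexity the same bound holds for $F$. Chernoff's bound gives
$$\mathbb P\big(|F-\bar F|>\sigma R_s\big)\le2e^{-2t(\sigma-m/t)^2}\le2e^{-t\sigma^2/2}.$$
By (7), (11) and a union bound, $\mathbb P(W\text{ unsafe}\mid X=x)\le\eta\sigma$ for every $x$. Therefore
$$\eta\le\mathbb P(\bot|x)\le\eta(1+\sigma).$$

It follows that the law of $X$ given $(\bot,x^J)$ is pointwise at least $1/(1+\sigma)$ times its law given $x^J$. These laws are thus within total variation distance $\sigma$, so $|\mathbb P(s|\bot,x^J)-\mathrm p_{s|x^J}|\le\sigma R_s$. With (11), this proves part 1.

The outputs other than $\bot$ contribute at most $\mathrm H(X|W)$ to $\mathrm H(X|Y)$. By Gibbs' inequality, $\bot$ contributes at most $\sum_x\mathrm p_x\,\mathbb P(\bot|x)\ln(1/\mathrm p_x)\le2\eta\,\mathrm H(X)$. Hence
$$\mathrm H(X|Y)\le\mathrm H(X|W)+2\eta\,\mathrm H(X).\tag{12}$$
Part 2 follows because $\mathrm H(X|W)\le m\ln t$.

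For part 3, put $a=(k-1)/t$. By (12) and independence, it suffices to show that $\mathrm I(X^j;W^j)\ge\ln(1+a/4)$. If $a\ge\frac32$, then
$$\mathrm I(X^j;W^j)\ge\ln(k/t)\ge\ln a\ge\ln(1+a/4).$$

Otherwise, write $\mathrm I(X^j;W^j)=\mathbb E[\Theta\ln\Theta]$, where $\Theta$ is $k/t$ times a $\mathrm{Bin}(t,1/k)$ variable. It has mean $1$, variance $a$, and third central moment $(k-1)(k-2)/t^2\le a^2$. The function $\Theta\ln\Theta$ has a positive fourth derivative, so
$$\Theta\ln\Theta\ge(\Theta-1)+\tfrac12(\Theta-1)^2-\tfrac16(\Theta-1)^3 .$$
Taking expectations gives $\mathrm I(X^j;W^j)\ge a/2-a^2/6\ge a/4\ge\ln(1+a/4)$. ∎
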